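# Tight Bounds on the Time per Round of Contextual Bandit Algorithms Using Tree Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much time per round is needed to compete with the prunings of a binary partition tree in the adversarial contextual bandit problem. With $M$ arms, $N$ finest regions and $T$ rounds, the HSB algorithm of Mohaghegh Neyshabouri et al. has regret $O(\sqrt{MTA\ln M})$ against prunings with $A$ splits, and takes $O(M\log N)$ time per round. Whenever this regret bound is polynomially smaller than $T$, we attain it in amortized time that does not depend on $M$. The time is constant if $N\le T^{O(1)}$, and is $O(\log\log N/\log\log\log N)$ in general. For $A\ge T^{\Omega(1)}$, we prove a matching lower bound at every value of $N$. The lower bound is unconditional and applies to every algorithm with regret at most $T/4$, even with i.i.d. contexts and noiseless full feedback. For arbitrary position splitting, we prove the exponentially larger lower bound $\Omega(\sqrt{\log N/\log\log N})$. Hence the speedup cannot extend to all hierarchical structures.

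## I. Introduction

We study the computational cost of learning in adversarial contextual bandits. In each of $T$ rounds, a learner sees a context, pulls one of $M$ arms and observes the loss of that arm only. Its regret is measured against a class of mappings from contexts to arms.

Mohaghegh Neyshabouri, Gokcesu, Ozkan and Kozat [1] obtain such classes by quantizing the context space into $N$ regions and arranging the regions in a hierarchical structure. On a binary tree, their algorithm HSB has regret $O(\sqrt{MTA\ln M})$ against all mappings that use $A$ splits. It processes every node that contains the current context, which takes $O(M\log N)$ time per round. This low cost is what makes fine quantizations usable. We ask how far it can be reduced.

When $A$ is at least a fixed power of $T$ and the regret bound is polynomially smaller than $T$, the optimal amortized time per round is of order

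$$
\tau(N,T)=1+\min\left\{\frac{\lg T}{\lg w},\ \frac{\lg k}{\lg\lg k}\right\},\qquad k=\frac{\log N}{\log T}. \tag{1}
$$

Here $\lg x=\log_2(x+2)$, and $w=\Theta(\log(NT))$ is the word length. This is the time needed just to evaluate a known pruning at one context. Thus learning the pruning from adversarial bandit feedback costs only a constant factor more time than using it. Relaxing the regret requirement all the way to $T/4$ saves at most a constant factor.

### A. Prior Art

HSB is an implementation of EXP4 [2] with the recursive weighting of [3], [4]. For contexts that are the vertices of a graph, Herbster et al. [5] give algorithms with times $O(M\log N)$ and $O(\log M\log N)$ per round, the second with an extra logarithmic factor in the regret. The nearest neighbour algorithm of Pasteris et al. [6] takes $O(\log M\log^2T)$ time in addition to its neighbour search.

Sato and Ito [7] implement the context-free algorithm EXP3 in constant time by periodically rebuilding alias tables, a device that we also use. Their extension to EXP4 takes time proportional to the number of experts that recommend the pulled arm, which is exponential here. Running their EXP3 separately in each region is fast, but its regret bound grows as $\sqrt N$.

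Updating the weights only once every $B$ rounds saves time. However, the usual bounds for delayed or batched updates grow as $\sqrt{BT}$ [8], [9]. We remove this loss by updating a single number between the weight updates. The argument uses the fact that a learner can beat the average of two experts whose losses differ greatly. The relation between regret to the best expert and regret to the average was studied by Even-Dar et al. [10]. We also refine a region only after it has been visited often enough, as in [11].

Hazan and Koren [12] prove running time lower bounds for online learning with experts that are accessed through oracles. Our classes are explicit, and we work in the cell-probe model. We are not aware of an earlier superconstant lower bound on the time per round for these classes.

The function (1) is the complexity of predecessor search, due to Beame and Fich [13] and Pătraşcu and Thorup [14]. We use their theorem as a black box. Our bound for arbitrary position splitting is proved directly. It draws on the communication view of cell probes [15], the pointer chasing argument of Nisan and Wigderson [16], and the observation that random coordinates of a high-entropy string have high entropy [17].

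### B. Contributions

- We show that exponential weights over any expert class keep the EXP4 regret bound, up to a constant factor, when they are updated only once every $\Theta(1/\eta)$ rounds, where $\eta$ is the learning rate (Theorem 1).
- We give an algorithm for binary trees with the regret bound of HSB, up to a constant factor, and time $O(\tau(N,T))$ per round (Theorems 2 and 3).
- We prove that this time is optimal (Theorem 4).
- We prove an exponentially larger lower bound for arbitrary position splitting (Theorem 5).

### C. Organization of the Paper

Section II defines the problem and the model of computation. Section III treats rare updates for general experts, and Section IV applies them to binary trees. Section V contains the lower bounds. Section VI concludes.

## II. Problem Description

Let $M\ge2$ and $N=2^D$. The context in round $t$ is given as the index $s_t\in\{0,1\}^D$ of its quantization region. The learner selects an arm $I_t$ and observes $l_{t,I_t}$, where $l_t\in[0,1]^M$. The sequence of contexts and losses is arbitrary, but it is fixed before the game starts.

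The nodes of the binary tree are the binary strings of length at most $D$. The region of a node consists of the contexts that have it as a prefix. A *pruning* is obtained by starting from the root and repeatedly splitting a leaf into its two children. For $1\le A<N$, let $\mathcal G_A$ be the class of mappings that are constant on each leaf of some pruning with at most $A$ splits. The regret against a class $\mathcal G$ is

$$
\mathcal R(T,\mathcal G)=\max_{g\in\mathcal G}\ \mathbb E\sum_{t=1}^T\big(l_{t,I_t}-l_{t,g(s_t)}\big).
$$

Algorithms run on a word RAM with unit-cost integer operations and random words. The word length is $w=\lceil c\log_2(NT)\rceil$ for a sufficiently large constant $c$, and losses are given as $w$-bit fixed-point numbers. The *time per round* is the maximum, over all sequences, of the expected total running time divided by $T$. Initialization is included.

Our lower bounds hold in the stronger cell-probe model. There we charge one unit per round and one unit per access to a $w$-bit memory cell. Computation is free, as is access to the round number and to a random string. All other information carried between rounds must be kept in memory.

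We fix $\delta\in(0,1)$ and take $T$ sufficiently large. Hidden constants may depend on $\delta$. The upper bound on time assumes

$$
MA\ln(2M)\le T^{1-\delta}, \tag{2}
$$

which says that the regret bound of HSB is polynomially smaller than $T$.

## III. A Mixture of Experts with Rare Updates

Fix an integer $B\ge1$ and let $\eta=1/(64B)$. A *batch* is a fixed set of $m\le B$ rounds. We are given finitely many experts and a distribution $P$ that gives each of them positive weight. Expert $\sigma$ recommends the arm $\sigma(t)$ in round $t$. Write

$$
L(\sigma)=\sum_t l_{t,\sigma(t)},\qquad p_t(a)=P\{\sigma:\sigma(t)=a\}.
$$

All sums over rounds in this section range over the batch.

At the start of the batch, we draw two experts $\sigma^+,\sigma^-$ independently from $P$ and set $Y=0$. In each round, we independently choose one of three modes.

1. *Explore*, with probability $1/2$. Draw $I_t$ from $p_t$ and set $\hat l_{t,I_t}=2l_{t,I_t}/p_t(I_t)$.
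2. *Compare*, with probability $1/4$. Draw a uniform sign $\epsilon$, pull $I_t=\sigma^\epsilon(t)$, and add $\epsilon\, l_{t,I_t}$ to $Y$.
3. *Follow*, with probability $1/4$. Pull $\sigma^+(t)$ with probability $(1-Y/B)/2$, and pull $\sigma^-(t)$ otherwise.

The last rule is valid because $|Y|\le B$. Every estimate $\hat l_{t,a}$ that is not set in mode 1 is zero. At the end of the batch, we put $\hat L(\sigma)=\sum_t\hat l_{t,\sigma(t)}$ and update

$$
P'(\sigma)=\frac{P(\sigma)e^{-\eta\hat L(\sigma)}}{W},\qquad W=\sum_\sigma P(\sigma)e^{-\eta\hat L(\sigma)}. \tag{3}
$$

Keeping $P$ frozen costs about $\eta$ times the variance of $L$ under $P$, and this variance can be of order $B^2$. The Follow mode gains the same amount back.

**Theorem 1.** *For every expert $\sigma^*$,*

$$
\mathbb E\sum_t l_{t,I_t}-L(\sigma^*)\le\frac1\eta\,\mathbb E\ln\frac{P'(\sigma^*)}{P(\sigma^*)}+3\eta Mm .
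$$

*Proof of Theorem 1.* Let $\mu$ and $V$ be the mean and the variance of $L(\sigma)$ for $\sigma\sim P$. Let $y_t=l_{t,\sigma^+(t)}-l_{t,\sigma^-(t)}$.

Given $\sigma^+$ and $\sigma^-$, the expected value of $Y$ before round $t$ is $\frac18\sum_{r<t}y_r$. Given also $Y$, the expected loss in Follow mode is the average loss of the two experts minus $Yy_t/(2B)$. The other two modes have unconditional expected loss $\sum_a p_t(a)l_{t,a}$. Hence

$$
\mathbb E\sum_t l_{t,I_t}=\mu-\frac1{64B}\,\mathbb E\sum_{r<t}y_ry_t\le\mu-\eta V+\frac{\eta m}2. \tag{4}
$$

The inequality uses $2\sum_{r<t}y_ry_t\ge(\sum_ty_t)^2-m$ and $\mathbb E(\sum_ty_t)^2=2V$.

For a fixed expert $\sigma$, the estimates $\hat l_{t,\sigma(t)}$ are independent and unbiased, with second moments at most $2/p_t(\sigma(t))$. Therefore

$$
\sum_\sigma P(\sigma)\,\mathbb E\big(\hat L(\sigma)-\mu\big)^2\le V+\sum_t\sum_\sigma\frac{2P(\sigma)}{p_t(\sigma(t))}\le V+2Mm. \tag{5}
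$$

The variable $x=\eta(\mu-\hat L(\sigma))$ is at most $\eta B\le1$, so $e^x\le1+x+x^2$. Its mean over $\sigma\sim P$ and the estimates is zero. Thus $\mathbb E[We^{\eta\mu}]\le1+\eta^2(V+2Mm)$, and Jensen's inequality gives $\mathbb E\ln W\le-\eta\mu+\eta^2(V+2Mm)$. By (3),

$$
\frac1\eta\,\mathbb E\ln\frac{P'(\sigma^*)}{P(\sigma^*)}\ge\mu-\eta V-L(\sigma^*)-2\eta Mm .
$$

Combining this with (4) cancels $V$ and proves the theorem. ∎

## IV. A Fast Algorithm Using Binary Trees

To make the updates cost $O(1)$ per round, a batch must touch only $O(B)$ weights. We achieve this by growing the tree slowly and cutting it into independent blocks. Set

$$
C=B\lceil\ln(2M)\rceil,\qquad n=\lceil B/M\rceil .
$$

### A. Blocks and Their Experts

The algorithm maintains a pruning called the *active tree*, which initially consists of the root. In this subsection, "leaf" means a leaf of the active tree. Let $v_t$ be the leaf whose region contains $s_t$. We say that round $t$ *visits* $v_t$. The active tree is partitioned into connected sets of nodes, called *blocks*. Round $t$ belongs to the block that contains $v_t$, and each block divides its own rounds into batches.

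Each node $v$ stores a distribution $\theta_v$ on the labels $\{0,1,\dots,M\}$. Label $0$ passes the decision to the children. The initial distribution $\theta^\circ$ gives probability $1/2$ to label $0$ and $1/(2M)$ to each arm.

An expert $\sigma$ of a block is generated from the top down. The root of the block is *reached*. Each reached node $v$ draws a label $\sigma_v$ from $\theta_v$. If this label is $0$, the children of $v$ that lie in the block are also reached. Thus

$$
P(\sigma)=\prod_{v\text{ reached}}\theta_v(\sigma_v). \tag{6}
$$

At a leaf $v$ in the block, the expert recommends the first nonzero label on the path from the block root to $v$. If there is none, it recommends arm 1.

For a leaf $v$, let $z_v(a)$ be the sum of $\eta\hat l_{t,a}$ over the rounds of the current batch that visit $v$. At the end of the batch, we make one bottom-up pass through the block. At a leaf, we set $\alpha_v(a)=e^{-z_v(a)}$ for $a\ge1$, and $\alpha_v(0)=\alpha_v(1)$. At any other node, we set

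$$
\alpha_v(a)=\prod_u\alpha_u(a)\quad(a\ge1),\qquad \alpha_v(0)=\prod_uW_u .
$$

Here $u$ ranges over the children of $v$ in the block, and an empty product is 1. At every node, we then set

$$
W_v=\sum_{a=0}^M\theta_v(a)\alpha_v(a),\qquad \theta'_v(a)=\frac{\theta_v(a)\alpha_v(a)}{W_v}. \tag{7}
$$

**Proposition 1.** *The distribution (6) defined by $\theta'$ is the distribution $P'$ in (3).*

This is the recursion of [1], [4] in normalized form. Appendix A gives the proof.

**Algorithm 1: Lazy HSB**

Start with one block consisting of the root, with distribution $\theta^\circ$, and open a batch for it. In each round $t$:

1. Find $v_t$ and its block.
2. Play one round of that block's batch, as in Section III.
3. If the batch now has $B$ rounds, do the following.
   - *Update.* Replace $\theta_v$ by $\theta'_v$ throughout the block.
   - *Grow.* Split every leaf in the block that has depth less than $D$ and has been visited at least $C$ times in total. Its children join the block, each with distribution $\theta^\circ$.
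   - *Cut.* While the block has at least $3n$ nodes, take a deepest node $u$ whose subtree within the block has at least $n$ nodes. Make that subtree a new block, and reset $\theta_u$ to $\theta^\circ$. Leave all other distributions unchanged.
   - Open a new batch for each resulting block.

A cut resets only one node. Everything learned below that node is kept, so the regret analysis pays for each split of the competitor only once.

### B. Regret

**Theorem 2.** *For every $B\ge1$, Algorithm 1 satisfies, simultaneously for all $A$,*

$$
\mathcal R(T,\mathcal G_A)\le100(A+1)B\ln(2M)+\frac{129MT}{B}.
$$

*Proof of Theorem 2.* We first count the cuts. Each split of the active tree requires $C$ visits, so the tree has at most $1+2T/C$ nodes. A cut detaches between $n$ and $2n-1$ nodes and leaves more than $n$. After the first cut, every block therefore has at least $n$ nodes. Hence there are at most $2T/(Cn)$ cuts.

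Fix $g\in\mathcal G_A$, and let $\mathcal I$ be the set of at most $A$ nodes split by its pruning. Put $g_v=0$ for $v\in\mathcal I$. On the region of any other node $v$, the mapping $g$ is constant, and we let $g_v$ be its value. In each block, these labels define an expert $\sigma^g$. It recommends $g(s_t)$ unless $v_t\in\mathcal I$.

A leaf of depth less than $D$ starts each batch with fewer than $C$ visits, so it receives fewer than $C+B$ visits in total. Thus $v_t\in\mathcal I$ in at most $A(C+B)$ rounds.

The set $\mathcal I$ is closed under taking ancestors. Hence the set $U$ of active nodes reached by the experts $\sigma^g$ consists exactly of the block roots and the active children of nodes in $\mathcal I$. Define

$$
\Phi=\sum_{\text{blocks}}\ln\frac1{P(\sigma^g)}=\sum_{v\in U}\ln\frac1{\theta_v(g_v)}\ \ge0 .
$$

This potential changes in three ways.

- Initialization and the Grow steps add at most one term for each node of the pruning of $g$. These terms total at most $A\ln2+(A+1)\ln(2M)\le\frac32(A+1)\ln(2M)$.
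- A cut at $u$ adds or replaces only the term of $u$. It increases $\Phi$ by at most $\ln(2M)$.
- An Update step subtracts $\ln\big(P'(\sigma^g)/P(\sigma^g)\big)$ from $\Phi$.

For the analysis, apply an Update step to every unfinished batch after round $T$. Since $\Phi\ge0$,

$$
\sum_{\text{batches}}\ln\frac{P'(\sigma^g)}{P(\sigma^g)}\le\frac32(A+1)\ln(2M)+\frac{2T\ln(2M)}{Cn}\le\frac32(A+1)\ln(2M)+\frac{2MT}{B^2}.
$$

The active tree, the blocks and the batches depend only on the contexts, so they are not random. Rounds of other blocks do not affect an open batch. Theorem 1 therefore applies to each batch, conditionally on the history before it is opened. Summing over the batches and using $1/\eta=64B$, we bound the regret against $g$ by

$$
96(A+1)B\ln(2M)+\frac{128MT}B+\frac{3MT}{64B}+A(C+B).
$$

The claim follows from $C+B\le3B\ln(2M)$. ∎

### C. Running Time

The *predecessor* of $x$ in a set of integer keys is the largest key that is at most $x$. In the *colored* problem, each key has one of two colors, and only the color of the predecessor is requested. The following is the polynomial-space case of the trade-off in [14, Section 1.3].

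**Fact 1** ([13], [14])**.** *Consider sets of $K$ keys of $D\le w$ bits, and let*

$$
Q=1+\min\left\{\frac{\lg K}{\lg w},\ \frac{\lg(D/\lg K)}{\lg\lg(D/\lg K)}\right\}.
$$

*(i) From the sorted keys, one can build in expected time $O(K^2)$ a word RAM structure that finds predecessors in time $O(Q)$.*

*(ii) Every structure with $K^{O(1)}$ cells needs $\Omega(Q)$ probes for the colored problem, even if queries are randomized and may err with probability $1/3$.*

For $K=T^{\Theta(1)}$, we have $Q=\Theta(\tau(N,T))$.

**Theorem 3.** *Assume (2), and let $B$ be $\sqrt{MT/(A\ln(2M))}$ rounded up to a power of two. Then Algorithm 1 can be implemented with regret $O(\sqrt{MTA\ln M})$ and time $O(\tau(N,T))$ per round.*

*Proof of Theorem 3.* The regret bound follows from Theorem 2. We count arithmetic operations here. Appendix B shows that numbers of $O(\log T)$ bits suffice, at an additive cost of $O(1)$ in the regret. By (2), $B\ge MT^{\delta/2}$.

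When a batch opens, we compute the recommendations of $\sigma^+$ and $\sigma^-$ at all leaves in the block. We also compute the distribution $p_v$ of the recommendation at each leaf $v$. Let $\rho_u$ be the product of $\theta_{u'}(0)$ over the proper ancestors $u'$ of $u$ in the block. Then

$$
p_v(a)=\sum_{u}\rho_u\theta_u(a)+\mathbf 1_{\{a=1\}}\rho_v\theta_v(0), \tag{8}
$$

where $u$ runs along the path from the block root to $v$. One top-down pass computes all of these in $O(M)$ time per node. For each $p_v$ we build an alias table in $O(M)$ time, which permits sampling in $O(1)$ time [18]. Step 2 then takes constant time.

A block has fewer than $3n$ nodes before a Grow step and fewer than $9n$ after it, so at most six cuts follow. Step 3 therefore takes $O(nM)=O(B)$ time. It is executed at most $T/B$ times, for a total of $O(T)$.

It remains to implement Step 1. Viewed as sets of integers, the regions of the leaves are intervals. Finding $v_t$ is a predecessor query among their left endpoints. Splitting a leaf redirects the record of one key to the left child and inserts one key for the right child.

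We keep the keys in a B-tree with at most $K=\lceil T^{\delta/4}\rceil$ keys per node. Its height is $O(1/\delta)$. Each node holds the structure of Fact 1(i) and a perfect hash table [19] from keys to records. We pad a node to $K$ keys with dummy keys that point to the records of their true predecessors. If $N\le K$, we use a full table instead. A query takes $O(\tau(N,T))$ time. An insertion rebuilds $O(1/\delta)$ nodes in expected time $O(T^{\delta/2})$. There are at most $T/B\le T^{1-\delta/2}$ insertions, so together they take expected time $O(T)$. ∎

A mapping that is constant on each of $R$ intervals of quantization regions needs at most $(R-1)\log_2N$ splits. For such mappings, Theorem 3 gives the regret $O(\sqrt{MTR\ln M\ln N})$ stated in [1].

## V. Lower Bounds on the Time per Round

A static data structure for a class $\mathcal F$ encodes each $f\in\mathcal F$ in a table. Given a query $x$, it probes the table and tries to return $f(x)$. We first show that a fast learner yields such a structure. Storing the modified memory cells in a hash table is a standard step; see [14, Section 1.3.4].

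**Proposition 2.** *Let $\mathcal F$ be a class of mappings from contexts to $\{1,2\}$. Suppose that an algorithm has time $\kappa\ge1$ per round and satisfies $\mathcal R(T,\mathcal F)\le T/4$ on all sequences. Then, for every distribution $\nu$ on pairs $(f,x)$ with $f\in\mathcal F$, there is a deterministic data structure with $O(\kappa T)$ cells and $O(\kappa)$ probes whose error probability under $\nu$ is at most $0.27$. The hidden constants are absolute.*

*Proof of Proposition 2.* Draw $f$ from its marginal under $\nu$. Draw $s_1,\dots,s_T$ independently from $\nu(\cdot\mid f)$, generating each from $f$ and its own independent seed. In round $r$, give loss 0 to the arm $f(s_r)$ and loss 1 to all other arms. Run the algorithm on this sequence, and choose a round $t$ uniformly and independently.

Since $f$ has zero loss, $\Pr[I_t\ne f(s_t)]\le1/4$. By Markov's inequality, each of the following events has probability at most $0.01$:

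- round $t$ makes more than $100\kappa$ memory accesses;
- more than $100\kappa T$ accesses are made before round $t$.

Fix $t$, the algorithm's random string and the first $t-1$ seeds so that the union of these three events has conditional probability at most $0.27$. The pair $(f,s_t)$ still has distribution $\nu$. The memory before round $t$ is now a function of $f$.

We encode $f$ by a perfect hash table [19] of the addresses and contents of the cells written before round $t$. If there are more than $100\kappa T$ of them, we store an empty table. To answer a query $x$, we simulate round $t$ with $s_t=x$ until it selects an arm, giving up if it exceeds $100\kappa$ accesses. Each access takes $O(1)$ probes, and cells absent from the table have their known initial contents. The answer is correct outside the three events. ∎

The sequences in this proof have i.i.d. contexts and noiseless losses. The proof is unchanged if the learner observes the whole loss vector. The same therefore holds for both theorems below.

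### A. Binary Tree

**Theorem 4.** *Let $T^\delta\le A<N$. Every algorithm with $\mathcal R(T,\mathcal G_A)\le T/4$ on all sequences takes $\Omega(\tau(N,T))$ time per round.*

*Proof of Theorem 4.* Let $\kappa$ be the time per round. We may assume $\kappa\le T$. We may also assume $w\le T^{\delta/2}$, since otherwise $\tau(N,T)=O(1)$. Put $K=\lfloor T^{\delta/2}\rfloor$, so that $KD\le A$.

Given $K$ keys colored 1 or 2, let $f(x)$ be the color of the predecessor of $x$, or 1 if there is none. Split all proper ancestors of the keys. Each leaf of the resulting pruning is a single key or an interval without keys, so $f$ is constant on it. Thus $f\in\mathcal G_A$.

Proposition 2 now gives a deterministic structure for the colored predecessor problem under every input distribution. By the minimax theorem, some distribution over these structures errs with probability at most $0.27$ on every input.

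We remove the shared randomness as in [20]. There are $2^{O(KD)}$ inputs. By Hoeffding's inequality and a union bound, there is a list of $O(KD)$ structures of which at most a third err on any input. We store all of them, and let the query choose one at random. The result has $O(KD\kappa T)=K^{O(1)}$ cells and makes $O(\kappa)$ probes. Fact 1(ii) gives $\kappa=\Omega(\tau(N,T))$. ∎

**Corollary 1.** *Assume (2) and $T^\delta\le A<N$. The optimal time per round for regret $O(\sqrt{MTA\ln M})$ against $\mathcal G_A$ is $\Theta(\tau(N,T))$. The same is true for regret $T/4$.*

In particular, constant time is achievable when $N\le T^{O(1)}$. For a given $N$, the largest value of $\tau(N,T)$ is $\Theta(\log\log N/\log\log\log N)$. This order is attained at $\log T=(\log\log N)^2$.

### B. Arbitrary Position Splitting

In arbitrary position splitting [1, Example 6], the context space has $d$ coordinates, and a region may be halved along any of them. Let $d\le D$, and suppose that each coordinate is quantized into at least two levels. The mappings with $A$ splits then include all decision trees with at most $A$ internal nodes on the $d$ leading bits of the coordinates. We fix the remaining bits and identify contexts with points $x\in\{0,1\}^d$.

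We use the following random decision tree. Let $b=\lceil20\log_2w\rceil$, and take the complete $2^b$-ary tree of depth $h\ge1$. Label each internal node with a uniform tuple $J\in\{1,\dots,d\}^b$, and each leaf with a uniform element of $\{1,2\}$, all independently. From a node labeled $J$, the point $x$ moves to the child indexed by $x_J=(x_{J_1},\dots,x_{J_b})$. Let $f(x)$ be the label of the leaf that it reaches. By reading the bits one at a time and skipping repeated coordinates, we can write $f$ as a binary decision tree with fewer than $2^{bh}$ internal nodes.

**Proposition 3.** *Let $f$ be as above, and let $x$ be uniform and independent of the labels. If $h(\log_2S+b)\le d/100$, then every deterministic data structure with $S$ cells and $h$ probes returns $f(x)$ with probability at most $1/2+O(w^{-1/2})$.*

The proof is in Appendix C.

**Theorem 5.** *Let $A\le T$. Under arbitrary position splitting in $d$ dimensions, every algorithm that guarantees regret at most $T/4$ against the mappings with $A$ splits takes time*

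$$
\Omega\left(\min\left\{\frac{\log A}{\log w},\ \frac d{\log T}\right\}\right)
$$

*per round.*

*Proof of Theorem 5.* Let $\kappa$ be the time per round. We may assume that $\kappa\le T$, that $w\le A$, and that $w$ exceeds a large constant, since the claim is trivial otherwise. Let $h=O(\kappa)$ and $S=O(\kappa T)$ be the bounds on probes and cells in Proposition 2. They do not depend on $\nu$.

If both $2^{bh}\le A$ and $h(\log_2S+b)\le d/100$ held, Proposition 2 would give success probability at least $0.73$ on the random tree of depth $h$. This contradicts Proposition 3. So one of the two inequalities fails. Since $b=O(\log w)$ and $\log_2S+b=O(\log T)$, the theorem follows. ∎

Suppose that the contexts are binary vectors, as in the classification experiment of [1], so that $d=\log_2N$. For $A\ge T^\delta$, the bound is (1) with $k$ in place of $\lg k/\lg\lg k$. At $\log T=\sqrt{d\log d}$, it is $\Omega(\sqrt{\log N/\log\log N})$.

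## VI. Concluding Remarks

We showed that the $O(M\log N)$ time per round of HSB on binary trees can be reduced to the time of one predecessor query, with the same order of regret. When the competitor has polynomially many splits, no further reduction is possible. We also showed that arbitrary position splitting can require exponentially more time per round than a binary tree.

Our running time is amortized, and the constants in our regret bound are larger than those of HSB. Theorem 1 needs the sequence to be fixed in advance, since an adaptive adversary could learn the two sampled experts. We leave open the optimal time for binary trees when $A=T^{o(1)}$ and $N$ is superpolynomial in $T$, and the optimal time for arbitrary position splitting.

## Appendix A: Proof of Proposition 1

Fix an expert $\sigma$ and a reached node $v$. Let $P_v$ and $P'_v$ be the products (6) for $\theta$ and $\theta'$, restricted to the subtree of $v$ in the block. Let $Z_v$ be the sum of $\eta\hat l_{t,\sigma(t)}$ over the rounds of the batch that visit this subtree. We show by upward induction that $P'_v=P_ve^{-Z_v}/W_v$.

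If $v$ is a leaf or $\sigma_v\ne0$, then $P_v=\theta_v(\sigma_v)$ and $e^{-Z_v}=\alpha_v(\sigma_v)$, so the claim is (7). Otherwise, with $u$ ranging over the children of $v$ in the block,

$$
P'_v=\frac{\theta_v(0)\prod_uW_u}{W_v}\prod_u\frac{P_ue^{-Z_u}}{W_u}=\frac{P_ve^{-Z_v}}{W_v}.
$$

At the block root, $Z_v=\eta\hat L(\sigma)$. The distribution defined by $\theta'$ is thus proportional to $P(\sigma)e^{-\eta\hat L(\sigma)}$, and so it equals $P'$. ∎

## Appendix B: Finite Precision in Theorem 3

In Theorem 3, $M\le T$ and $B\le2T$. Let $\varepsilon=\Theta(T^{-5})$ be a power of two, and let $\zeta=3(M+1)^2\varepsilon$.

*Rounding.* Suppose that we know each entry of a distribution $q$ on at most $M+1$ points to within $\varepsilon$. Add $\varepsilon$ to each approximation and round it up to a positive multiple of $\varepsilon$. Each entry now lies between $q(a)$ and $q(a)+3\varepsilon$. Subtract the surplus from the largest entry, which is at least $1/(M+1)$. This gives a distribution $\tilde q$ with $\tilde q\ge(1-\zeta)q$ entrywise.

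We round each $\theta_v$ in this way whenever it is set, and each $p_v$ whenever it is computed. The Explore mode uses $\tilde p_v$ both for sampling and in the estimate. All sampling is then exact in integer arithmetic, after padding the alias tables to a power of two in length.

*Effect on the regret.* The estimates remain independent and unbiased. In (5), the term $2Mm$ becomes $2Mm/(1-\zeta)$, which the constant 3 in Theorem 1 absorbs. The expected loss of an Explore round changes by at most $\zeta$. Rounding one $\theta_v$ increases $\Phi$ by at most $2\zeta$, and this happens $O(T)$ times. The regret bound therefore grows by $O(T\zeta/\eta)=O(1)$.

*Computing the approximations.* The numbers $z_v(a)$ are polynomially bounded in $T$. We accumulate them in fixed point with $O(\log T)$ bits. We evaluate (7) and (8) in floating point, with $O(\log T)$ bits for both mantissa and exponent. These formulas use only sums, products and quotients of positive numbers, and different children contribute disjoint sets of factors. Relative errors therefore grow by at most a factor polynomial in the block size and $M$. A sufficiently large constant in the precision gives accuracy $\varepsilon$.

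To compute $e^{-z}$, divide the bits of $z$ into $O(1)$ groups of at most $\frac12\log_2T$ bits, and multiply one table entry for each group. The tables have $O(\sqrt T)$ entries and are built in $o(T)$ time. Every arithmetic operation thus takes $O(1)$ word operations. ∎

## Appendix C: Proof of Proposition 3

Let $\lambda=(3/4)^{b/2}$, so that $\lambda\le w^{-4}$ and $2^{-b}\le\lambda^2$. The hypothesis gives $d\ge100b$ and $h\le d\le w$. We may assume that exactly $h$ probes are made. Let $u_0,\dots,u_h$ be the path of $x$ in the random tree.

We reveal a transcript in $h$ steps. Step $j$ reveals, in this order:

1. the address of the $j$th probe;
2. the label $J$ of $u_{j-1}$;
3. the contents of the probed cell;
4. the string $x_J$, which determines $u_j$.

Given the earlier items, each item is a function of $x$ alone or of the labels alone. Hence, conditionally on any prefix of the transcript, $x$ is uniform on some set and is independent of the labels.

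*The query keeps most of its entropy.* Let $X_j$ be the set of possible values of $x$ after item 1 of step $j$. For fixed labels, the transcript up to this point takes at most $(S2^b)^h\le2^{d/100}$ values, and the corresponding sets $X_j$ partition the cube. Thus

$$
\Pr\big[|X_j|<2^{0.98d}\big]\le2^{-d/100}\le\lambda. \tag{9}
$$

For a tuple $J$ and a string $y\in\{0,1\}^b$, let $q_J(y)$ be the fraction of points $x\in X_j$ with $x_J=y$. Call step $j$ *good* if $q_J(x_J)\le\lambda$ for the revealed values of $J$ and $x_J$. Let $G_j$ be the event that steps $1,\dots,j$ are all good. It is determined by the transcript through step $j$.

Suppose that $|X_j|\ge2^{0.98d}$. By Hoeffding's inequality, two independent uniform points of $X_j$ agree in more than $3d/4$ coordinates with probability at most $2^{0.02d}e^{-d/8}\le\lambda^2$. So, if $J$ were uniform, the two points would agree on all of $J$ with probability at most $(3/4)^b+\lambda^2=2\lambda^2$. This probability equals $\mathbb E\,q_J(x_J)$. Markov's inequality gives

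$$
\Pr\big[q_J(x_J)>\lambda\big]\le2\lambda \tag{10}
$$

for independent uniform $J$ and $x\in X_j$.

*The current subtree stays nearly uniform.* The *deficiency* of a collection of labels is its entropy under the uniform distribution minus its entropy under the current conditional distribution, in bits. Let $\Delta_j$ be the deficiency of the labels in the subtree of $u_j$ after step $j$. Let $e_j=\mathbb E[\mathbf 1_{G_j}\Delta_j]$, so that $e_0=0$.

Fix the transcript through item 1 of step $j$. The subtree of $u_{j-1}$ still has deficiency $\Delta_{j-1}$. By the chain rule, after $J$ is revealed, the labels strictly below $u_{j-1}$ have expected deficiency at most $\Delta_{j-1}$. Revealing the cell adds at most $w$ in expectation. By subadditivity of entropy, the deficiencies of the $2^b$ child subtrees then have expected sum at most $\Delta_{j-1}+w$.

Item 4 does not change the distribution of the labels. It selects child $y$ with probability $q_J(y)$, and the step is good only if this probability is at most $\lambda$. Therefore $e_j\le\lambda(e_{j-1}+w)$. By induction,

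$$
e_j\le2\lambda w\qquad\text{for all }j. \tag{11}
$$

*Conclusion.* Before item 2 of step $j$, the label $J$ is independent of $x$. By Pinsker's inequality, its distribution is within total variation distance $\sqrt{\Delta_{j-1}}$ of uniform. Combining (9), (10), (11) and Jensen's inequality gives

$$
\Pr[G_{j-1}\setminus G_j]\le3\lambda+\sqrt{2\lambda w}.
$$

After step $h$, the answer is a function of $x$ and the transcript. It is therefore conditionally independent of the label of $u_h$, which is within distance $\sqrt{\Delta_h}$ of uniform. The probability of a correct answer is at most

$$
\frac12+\sqrt{e_h}+\Pr[\text{not }G_h]\le\frac12+(h+1)\big(3\lambda+\sqrt{2\lambda w}\big)=\frac12+O(w^{-1/2}).
$$

∎
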